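# Size-constrained graph partitioning polytope: The strength of compact linear relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear relaxations for partitioning $n$ nodes into clusters of between $F_L$ and $F_U$ nodes, $3\le F_U<n$, so as to maximize the non-negative weight inside the clusters. A relaxation may use any valid inequalities and any additional variables, but it must be chosen before the weights. For every weight vector, and for all but a fraction $1/N$ of the labellings of the nodes, a relaxation with $N\ge n$ inequalities improves on the degree constraints by a factor $O(\log^2N)$ at most. It follows that the best integrality gap at polynomial size is $\min\{F_U,n/F_U\}$, up to a factor $O(\log^3 n)$. When $F_U\le n^\gamma$, for a small absolute constant $\gamma$, the best gap with $n^t$ inequalities is $\Theta(F_U/t)$ for $3\le t\le F_U$. We also obtain the gap $n^{1/2-o(1)}$ for all such relaxations of polynomial size of the densest subgraph and maximum quadratic assignment problems.

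---

Let $V$ be a set of $n$ nodes and $E$ the set of all pairs of nodes. An *sc-partition* $\pi$ divides $V$ into clusters having between $F_L$ and $F_U$ nodes. The vector $w^\pi\in\{0,1\}^E$ marks the pairs that share a cluster, and $\mathcal P^{lu}$ is the convex hull of these vectors. The case $F_L=F_U=n/k$ gives the $k$-way equi-partition polytope $\mathcal P^{k\text{-way}}(n,k)$. Özsoy and Labbé [17] establish several classes of facets of $\mathcal P^{lu}$. Such classes serve to strengthen linear programming bounds, and we ask how far any description of moderate size can go in this direction.

A *relaxation* is a polyhedron $\mathcal Q\supseteq\mathcal P^{lu}$. A polyhedron has *size at most $N$* if it is a projection of a system of $N$ inequalities and any number of equations. We always take $N\ge n$. Let $z_{\mathcal Q}(c)$ and $\operatorname{opt}(c)$ be the suprema of $\langle c,w\rangle$ over $\mathcal Q$ and over $\mathcal P^{lu}$. The *gap* of $\mathcal Q$ is the supremum of $z_{\mathcal Q}(c)/\operatorname{opt}(c)$ over non-zero $c\ge0$.

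Our main result, Theorem 3.2, compares an arbitrary relaxation with the degree constraints, one non-negative weight vector at a time. At polynomial size, and for almost all labellings, nothing is more than a polylogarithmic factor stronger. This determines the best gap at polynomial size, up to polylogarithmic factors, for all size bounds with $3\le F_U<n$. For $F_U\le n^\gamma$, Theorems 4.1 and 4.2 give the trade-off between size and gap up to constant factors.

The lower bounds are unconditional. They do not cover semidefinite relaxations, or constraints that depend on $c$. A cutting plane method is covered only through the size of the whole family from which it draws its cuts.

We write $\delta(u)$ for the pairs containing $u$, $E(S)$ for the pairs inside $S$, and $w(A)=\sum_{e\in A}w_e$. A permutation $\sigma$ of $V$ acts by $x^\sigma_{uv}=x_{\sigma(u)\sigma(v)}$. The letter $C$ denotes absolute constants, and logarithms are natural.

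## 1 The degree relaxation

The *degree relaxation* is
$$\mathcal D=\{w\in[0,1]^E:\ F_L-1\le w(\delta(u))\le F_U-1\ \text{ for all } u\in V\}.$$
This section determines its gap up to a logarithmic factor. The use of a matching in the upper bound goes back to Feo and Khellaf [8].

Throughout the paper we assume that $3\le F_U<n$ and that $\mathcal P^{lu}$ is not empty. Put
$$k=\lceil n/F_U\rceil,\qquad F=\lfloor n/k\rfloor,\qquad m=\min\{F_U,k\}.$$
A partition into $k$ clusters of $F$ or $F+1$ nodes is then an sc-partition, which we call *balanced*. From $k\ge2$ and $n>(k-1)F_U$ we get
$$2\le F\le n/2,\qquad F_U-1\le 2F\le4(F-1),\qquad n\le\tfrac32kF,\qquad kF_U<2n. \tag{1.1}$$
Let $\mathcal R_r$ be the set of $x\in[0,1]^E$ with $x(\delta(u))=r$ for all $u$. Note that $\mathcal R_{F-1}\subseteq\mathcal D$.

**Lemma 1.1.** *If $w\in[0,1]^E$ and $w(\delta(u))\le F_U-1$ for all $u$, then some $x\in\mathcal R_{F-1}$ satisfies $x\ge w/12$.*

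*Proof.* Let $r=F-1$ and $b_u=r-w(\delta(u))/12$. By (1.1), $b_u\in[2r/3,r]$. Hence $A=\sum_ub_u/(2n-2)$ lies in $[r/3,2r/3]$. The numbers $\alpha_u=(b_u-A)/(n-2)$ lie in $[0,1/3]$ and add up to $A$. Take $x_{uv}=w_{uv}/12+\alpha_u+\alpha_v$. □

**Theorem 1.1.** *The gap of $\mathcal D$ is at most $4m$.*

*Proof.* A random balanced partition keeps each pair together with probability at least $(F-1)/(n-1)\ge1/(3k)$. So $z_{\mathcal D}(c)\le c(E)\le3k\operatorname{opt}(c)$.

Next, let $M$ be a greedy matching for $c$. Every pair meets an edge of $M$ that is at least as heavy, so $z_{\mathcal D}(c)\le2F_U\,c(M)$. A balanced partition has room for $k\lfloor F/2\rfloor>n/4$ disjoint edges, and therefore for the heavier half of $M$. Thus $c(M)\le2\operatorname{opt}(c)$. □

**Lemma 1.2.** *Suppose that $m\ge6\log n$. There is a graph on $V$ whose incidence vector $c$ satisfies*
$$z_{\mathcal D}(c)\ge nm/144\qquad\text{and}\qquad c(E(S))\le8|S|\log n\quad\text{whenever }|S|\le F_U.$$

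*Proof.* Take each edge independently with probability $m/n$. By (1.1), a set $S$ with $|S|\le F_U$ spans at most $|S|$ edges in expectation. By Chernoff's bound it spans more than $8|S|\log n$ with probability at most $n^{-8|S|}$. The same bound shows that, except with probability below $1/2$, all degrees are at most $2m$ and there are at least $nm/4$ edges. Fix a graph with all these properties and apply Lemma 1.1 to $c/3$. □

## 2 Relabelled regular graphs

This section provides the inequality on which the main result rests. We first recall two standard facts: the factorization of Yannakakis [19], and the hyperplane separation bound in the form used by Rothvoss [18]. A *rectangle* is the product of a set of rows and a set of columns. Expectations over a matrix refer to an independent random row and column.

**Lemma 2.1.**

1. *Let $\mathcal Q$ have size at most $N$, let $w^j\in\mathcal Q$, and let $U_i\ge z_{\mathcal Q}(c^i)$ be real numbers. The matrix $(U_i-\langle c^i,w^j\rangle)$ is a sum of at most $N+1$ non-negative matrices of rank one.*
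2. *Let $M$ be a sum of at most $N'$ non-negative matrices of rank one. If $\eta\ge0$ and $\mathbb E[\Lambda\mathbf 1_R]\ge-\eta$ for every rectangle $R$, then $\mathbb E[\Lambda M]\ge-N'\eta\max M$.*

*Proof.* By duality, $U_i-\langle c^i,w\rangle$ is a non-negative constant plus a non-negative combination of the $N$ slacks. Evaluating at a fixed preimage of each $w^j$ gives (1). For (2), write each summand as $\mu\,a_ib_j$ with $a_i,b_j\in[0,1]$ and $\mu\le\max M$. The matrix $(a_ib_j)$ is a convex combination of indicators of rectangles. □

Let $\mathcal W$ be the space of $y\in\mathbb R^E$ with $y(\delta(u))=0$ for all $u$. We view its elements as symmetric matrices with zero diagonal. For $r>0$ put $p=r/(n-1)$, so that $x-p\mathbf 1\in\mathcal W$ for all $x\in\mathcal R_r$.

The next lemma says that a large set of relabellings cannot shift the average of a regular graph by much. Its right-hand side does not depend on $p$, which is essential for sparse graphs. The second half of its proof follows the decoupling approach to $U$-statistics of Giné, Latała and Zinn [10].

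**Lemma 2.2.** *Let $x\in\mathcal R_r$ and $s\ge\log n$. Let $A$ contain at least a fraction $e^{-s}$ of all permutations, and let $Y$ be the average of $x^\sigma-p\mathbf 1$ over $\sigma\in A$. Then*
$$\sum_{e\in E}\min\{Y_e^2/p,\ |Y_e|\}\le C_0s^2$$
*for an absolute constant $C_0\ge1$.*

*Proof.* We may assume $n\ge12$. The matrix $y=x-p\mathbf 1$ has zero row sums, entries in $[-1,1]$, and $\frac1n\sum_jy(i,j)^2\le p$ for every $i$.

**Claim 1:** There are a number $\kappa\ge1/8$ and a random map $\xi:V\to V$, with density at most $e^s$ relative to the uniform law on all maps, such that $\mathbb E\,y(\xi_u,\xi_v)=\kappa Y_{uv}$ for all $u\ne v$.

*Proof:* Take a uniformly random map $V\to V$ and choose a uniformly random representative in each non-empty fibre. Let $\rho(u)$ be the representative of the fibre containing $u$. If $\sigma$ is an independent uniform permutation, then $\sigma\circ\rho$ is a uniform map. We take $\sigma$ uniform in $A$ instead and set $\xi=\sigma\circ\rho$. This gives the density bound.

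Fix $y'\in\mathcal W$ and $u\neq v$. By symmetry and the zero row sums, the conditional mean of $y'(\rho(u),\rho(v))$ is $y'(u,v)$ times

- $0$, if $\rho(u)=\rho(v)$;
- $1$, if $\rho(u)=u$ and $\rho(v)=v$;
- $-1/(n-2)$, if the two images are distinct and exactly one lies in $\{u,v\}$;
- $2/((n-2)(n-3))$, if they are distinct and neither lies in $\{u,v\}$.

Given that $u$ and $v$ lie in different fibres, each of these fibres contains on average fewer than one other node. By Jensen's inequality the second case has probability at least $(1-1/n)/4$. So the mean is $\kappa\,y'(u,v)$, where $\kappa$ depends only on $n$ and $\kappa\ge(1-1/n)/4-1/(n-2)\ge1/8$. Taking $y'=y^\sigma$ proves the claim.

We use the density bound as follows. Suppose that a function $Z\le n^2$ exceeds $z\ge0$ with probability at most $n^3e^{-6s}$ under the uniform law. Then
$$\mathbb E\,Z(\xi)\le z+1. \tag{2.1}$$
All tail probabilities below refer to the uniform law. We also use Bernstein's inequality: a sum of independent centred variables, bounded by $b$ and of total variance at most $\vartheta$, exceeds $\sqrt{12s\vartheta}+6sb$ in absolute value with probability at most $2e^{-6s}$.

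Let $T_{uv}$ be $Y_{uv}/p$ truncated to $[-1,1]$. Put
$$\Phi_{uv}=T_{uv}Y_{uv},\qquad \Phi_u=\sum_{v\ne u}\Phi_{uv},\qquad \Phi=\sum_{e\in E}\Phi_e.$$
Then $\Phi$ is the sum to be bounded, and $pT_{uv}^2\le\Phi_{uv}$.

**Claim 2:** $\Phi_u=O(s)$ for all $u$.

*Proof:* Consider $\sum_{v\ne u}T_{uv}\,y(\xi_u,\xi_v)$. Under the uniform law and given $\xi_u$, its terms are independent, centred and bounded by $1$. Their total variance is at most $\Phi_u$. Claim 1, Bernstein's inequality and (2.1) give $\Phi_u/8\le\sqrt{12s\Phi_u}+6s+1$, which proves the claim.

Now split $V$ into $L$ and $L'$ so that the pairs between them carry at least half of $\Phi$. For $u\in L$ and $i\in V$ define
$$g_u(i)=\sum_{v\in L'}T_{uv}\,y(i,\xi_v),\qquad \Psi=\Big(\sum_{u\in L}\frac1n\sum_ig_u(i)^2\Big)^{1/2}.$$
By Claim 2 and Bernstein's inequality, all $|g_u(i)|$ are $O(s)$, except with probability $2n^2e^{-6s}$.

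The quantity $\Psi$ is the Euclidean norm of a sum of independent centred vectors, one for each $v\in L'$. The vector belonging to $v$ always has squared norm at most $p\sum_uT_{uv}^2\le\Phi_v$. So the mean of $\Psi$ is at most $\sqrt{2\Phi}$, and changing $\xi_v$ changes $\Psi$ by at most $2\sqrt{\Phi_v}$. By the bounded differences inequality, $\Psi=O(\sqrt{s\Phi})$ except with probability $e^{-6s}$.

Condition on values of $\xi$ on $L'$ for which these bounds hold. The variables $g_u(\xi_u)$, $u\in L$, are independent, centred and $O(s)$, with total variance $\Psi^2$. Hence their sum is $O(s\sqrt\Phi+s^2)$, except with probability $2e^{-6s}$. Under the law of Claim 1, this sum has mean at least $\Phi/16$. So (2.1) yields $\Phi=O(s\sqrt\Phi+s^2)$, that is, $\Phi=O(s^2)$. □

**Lemma 2.3.** *Let $x,h\in\mathcal R_r$ and $s\ge\log n$. Suppose that $A$ and $B$ each contain at least a fraction $e^{-s}$ of all permutations. Then the average of $\langle x^\sigma-p\mathbf 1,\,h^\tau-p\mathbf 1\rangle$ over $(\sigma,\tau)\in A\times B$ is at least $-2C_0s^2p$.*

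*Proof.* The average equals $\langle Y,Y'\rangle$, where $Y$ and $Y'$ are the two vectors of Lemma 2.2. Let $\Phi_e$ and $\Phi'_e$ be the corresponding terms of the sums in that lemma. All entries of $Y$ and $Y'$ are at least $-p$.

Consider a pair $e$ with a negative product, say $Y_e>0>Y'_e$. If $Y_e\ge p$, then $|Y_eY'_e|\le pY_e=p\Phi_e$. Otherwise $|Y_eY'_e|\le Y_e^2+Y_e'^2=p(\Phi_e+\Phi'_e)$. Summing over these pairs gives the result. □

## 3 Relaxations for arbitrary cluster sizes

Exponential lower bounds for exact formulations were proved by Fiorini et al. [9] and Rothvoss [18]; see [20] for recent developments. Polynomial gaps for all small relaxations were first obtained for a formulation of the clique problem that has penalty terms, by Braun et al. [3] and by Braverman and Moitra [4]. For constraint satisfaction problems, Chan et al. [6] and Kothari, Meka and Raghavendra [13] transfer Sherali–Adams gaps to arbitrary relaxations, on new instances built from the given ones.

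The results below keep the given instance, apart from its labelling. The closest precedent for the method is Fawzi's use of a test function of degree two against polyhedral approximations of the semidefinite cone [7].

**Theorem 3.1.** *Let $1\le r\le(n-1)/2$ and $p=r/(n-1)$. Let $h\in\mathcal R_r$ satisfy $\|h-p\mathbf 1\|_2^2\ge p|E|/6$. Let $\mathcal Q$ be a polyhedron of size at most $N$ that contains all relabellings of $h$. For any $c\in\mathbb R^E$, put*
$$\bar c=p\,c(E),\qquad \Delta=\max_{x\in\mathcal R_r}\langle c,x\rangle-\bar c.$$
*Then all but a fraction $1/N$ of the permutations $\sigma$ satisfy*
$$z_{\mathcal Q}(c^\sigma)\ \ge\ \bar c+\frac{\Delta}{C\log^2N}.$$

*Proof.* The average $p\mathbf 1$ of the relabellings of $h$ lies in $\mathcal Q$, so we may assume $\Delta>0$. Let $x$ attain the maximum. Put $s=10\log N$ and $\theta=2C_0s^2p$, and define
$$\Lambda(\sigma,\tau)=\theta+\langle x^\sigma-p\mathbf 1,\ h^\tau-p\mathbf 1\rangle .$$
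A rectangle $R$ either satisfies the hypothesis of Lemma 2.3 or has measure below $e^{-s}$. In both cases,
$$\mathbb E[\Lambda\mathbf 1_R]\ge-n^2e^{-s}. \tag{3.1}$$

Let $\Sigma$ be the set of $\sigma$ with $z_{\mathcal Q}(c^\sigma)-\bar c<p\Delta/(12\theta)$. It suffices to show that $\Pr(\Sigma)\le1/N$. Define
$$M(\sigma,\tau)=z_{\mathcal Q}(c^\sigma)-\langle c^\sigma,h^\tau\rangle\quad\text{for }\sigma\in\Sigma,$$
and let the other rows of $M$ be zero. The point $p\mathbf 1-p(h^\tau-p\mathbf 1)$ lies in $\mathcal R_r$, so $\bar c-\langle c^\sigma,h^\tau\rangle\le\Delta/p$. Therefore $\max M\le\Delta+\Delta/p\le n\Delta$.

Next, consider the covariance matrix of $h^\tau$ for uniform $\tau$. An entry depends only on whether its two pairs are equal, adjacent or disjoint. The three corresponding $0/1$ matrices act on $\mathcal W$ as the scalars $1$, $-2$ and $1$. The covariance matrix also vanishes on the orthogonal complement of $\mathcal W$. Hence it is $\omega$ times the projection onto $\mathcal W$. Comparing traces gives
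$$\omega=\|h-p\mathbf 1\|_2^2/\dim\mathcal W\ge p/6.$$
Since $x^\sigma-p\mathbf 1\in\mathcal W$, every $\sigma\in\Sigma$ satisfies
$$\mathbb E_\tau[\Lambda M]=\theta\,\big(z_{\mathcal Q}(c^\sigma)-\bar c\big)-\omega\Delta\le-p\Delta/12.$$
Lemma 2.1 and (3.1) now give
$$\Pr(\Sigma)\,p\Delta/12\le(N+1)\,n^3e^{-s}\Delta .$$
As $1/p\le n\le N$, we obtain $\Pr(\Sigma)\le24N^{-5}\le1/N$. □

**Theorem 3.2.** *Let $\mathcal Q$ be a relaxation of $\mathcal P^{lu}$ of size at most $N$, and let $c\ge0$. Then all but a fraction $1/N$ of the permutations $\sigma$ satisfy*
$$z_{\mathcal Q}(c^\sigma)\ \ge\ \frac{z_{\mathcal D}(c)}{C\log^2N}.$$

*Proof.* The polyhedron $\mathcal Q'=\mathcal Q-\mathbb R_+^E$ has size at most $N+|E|\le N^2$. It gives the same bounds as $\mathcal Q$ for non-negative weights.

Fix a balanced partition $\pi$. Let $h$ equal $1$ inside its clusters of $F$ nodes, $(F-1)/F$ inside its clusters of $F+1$ nodes, and $0$ elsewhere. Then $h\in\mathcal R_{F-1}$ and $h\le w^\pi$, so all relabellings of $h$ lie in $\mathcal Q'$. By (1.1), $p=(F-1)/(n-1)\le\frac23\cdot\frac{F-1}F$. Thus
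$$\frac{\|h-p\mathbf 1\|_2^2}{|E|}\ge p\,\frac{F-1}F-p^2\ge\frac p6 .$$
Apply Theorem 3.1 to $\mathcal Q'$. Here $\bar c\ge0$, and Lemma 1.1 gives $\bar c+\Delta\ge z_{\mathcal D}(c)/12$. □

**Corollary 3.1.** *Every relaxation of $\mathcal P^{lu}$ of size at most $N$ has gap at least*
$$\frac{m}{C\log n\,\log^2N}.$$
*In particular, for fixed $t\ge3$, the best gap at size $n^t$ lies between $\Omega(m/\log^3n)$ and $4m$.*

*Proof.* The lower bound is trivial if $m<6\log n$. Otherwise apply Theorem 3.2 to the graph of Lemma 1.2, all of whose relabellings have optimum at most $8n\log n$. The upper bound is Theorem 1.1. □

**Remark:** Add to $\mathcal D$ the 2-star inequalities of [17] and *all* valid inequalities supported on at most $t$ nodes. These include the 2-partition, general clique and cycle inequalities on that many nodes. The result has size $n^{O(t)}$, because the projection of $\mathcal P^{lu}$ on $t$ nodes has at most $t^t$ vertices. This relaxation is invariant under relabelling. So for every $c\ge0$ it improves on $\mathcal D$ by a factor $O(t^2\log^2n)$ at most.

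For the $k$-way equi-partition polytope, $\mathcal D=\mathcal R_{F-1}$ and we can take $h=w^\pi$ in Theorem 3.1. The weights may then have any sign, so the following corollary also covers minimization.

**Corollary 3.2.** *Let $\mathcal Q$ be a relaxation of $\mathcal P^{k\text{-way}}(n,k)$ of size at most $N$. Let $c\in\mathbb R^E$, and let $\bar c$ be the average weight of a $k$-way equi-partition. For all but a fraction $1/N$ of the permutations $\sigma$,*
$$z_{\mathcal Q}(c^\sigma)-\bar c\ \ge\ \frac{z_{\mathcal D}(c)-\bar c}{C\log^2N}.$$

**Remark:** Semidefinite constraints do escape these bounds. For $\mathcal P^{k\text{-way}}(n,k)$, require that the symmetric matrix with unit diagonal and off-diagonal entries $w$ be positive semidefinite, with row sums $F$. This gives $2\langle c,w\rangle\le n\|A-\frac mnJ\|+mF$, where $A$ is the matrix of $c$ and $J$ is the all-ones matrix. For the random graph of Lemma 1.2, the spectral norm is $O(\sqrt m)$ with probability tending to one [14, Theorem 5.2]. The semidefinite bound is then $O(n\sqrt m)$. A fixed linear relaxation of polynomial size gives $\Omega(nm/\log^2n)$ with probability tending to one.

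We now turn to a single cluster. Let $\mathcal K(n,q)$ be the convex hull of the incidence vectors of the sets $E(S)$ with $|S|=q$. Maximizing over it is the densest $q$-subgraph problem.

**Corollary 3.3.** *Let $3\le q<n$, and let $\mathcal Q\supseteq\mathcal K(n,q)$ have size at most $N$. For some graph on $V$, the bound given by $\mathcal Q$ exceeds the largest number of edges on $q$ nodes by a factor of at least*
$$\frac{\min\{q,n/q\}}{C\log n\,\log^2N}.$$

*Proof.* Take $F_L=1$ and $F_U=q$. We may assume $m\ge6\log n$. In any sc-partition, merge clusters of at most $q/2$ nodes until at most one such cluster is left. This leaves at most $3k$ groups, each of at most $q$ nodes. Hence $3k(\mathcal Q-\mathbb R^E_+)$ is a relaxation of $\mathcal P^{lu}$.

By Theorem 3.2, some relabelling of the graph of Lemma 1.2 has $3k\,z_{\mathcal Q}(c)\ge nm/(C\log^2N)$. On the other hand, $n/k>q/2$, and no $q$ nodes span more than $8q\log n$ edges. □

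For $q=\lceil\sqrt n\rceil$ and $N=\exp(n^{o(1)})$, the gap is at least $n^{1/2-o(1)}$. This has two consequences.

- Bhaskara et al. [1] approximate the densest subgraph within $O(n^{1/4+\epsilon})$ in polynomial time, and Sherali–Adams gaps of order $n^{1/4-o(1)}$ are known [2]. Those linear programs have constraints that depend on the graph. Corollary 3.3 shows that this dependence is necessary: a fixed relaxation needs size $\exp(n^{1/8-\epsilon/2-o(1)})$ to reach the same ratio.
- The maximum quadratic assignment problem maximizes $\sum a_{uv}b_{\sigma(u)\sigma(v)}$ for non-negative $a$ and $b$. Fixing $b$ to be a $q$-clique maps its polytope linearly onto $\mathcal K(n,q)$. Makarychev, Manokaran and Sviridenko [15] show that the Adams–Johnson relaxation has gap $O(\sqrt n)$. This is therefore optimal among all relaxations of that polytope of polynomial size, up to a factor $O(\log^3n)$.

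## 4 The set partitioning relaxations

Corollary 3.1 says nothing when $F_U$ is constant or very small. This section determines the trade-off between size and gap, up to constant factors, for all $F_U\le n^\gamma$.

For an integer $2\le t\le F$, introduce a variable $\lambda_S\ge0$ for every non-empty set $S$ of at most $t$ nodes. Let $\mathcal Q_t$ be the projection on $w$ of the system
$$\sum_{S\ni u}\lambda_S=1\quad(u\in V),\qquad w_{uv}\le\frac{F_U-1}{t-1}\sum_{S\ni u,v}\lambda_S\quad(uv\in E).$$
This is a scaled form of the set partitioning model used in column generation. We round it by the sampling method of Kleinberg and Tardos [12].

**Theorem 4.1.** *For every integer $2\le t\le F_U$, there is a relaxation of $\mathcal P^{lu}$ of size at most $n^{t+1}$ and gap at most $32F_U/t$.*

*Proof.* Suppose first that $t\le F$. Given an sc-partition, put $\lambda_S=1$ on each cluster of at most $t$ nodes. For each larger cluster, spread $\lambda$ uniformly over its $t$-subsets. This shows that $\mathcal Q_t$ is a relaxation.

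Given a feasible $\lambda$, draw sets independently with probabilities proportional to $\lambda_S$. Assign each node to the first drawn set that contains it. Two nodes $u,v$ land in the same piece with probability at least $\frac12\sum_{S\ni u,v}\lambda_S$. Merge pieces of at most $F/2$ nodes until at most one such piece is left. By (1.1), at most $4k$ groups remain, each of at most $F$ nodes. The $k$ heaviest groups extend to a balanced partition.

Hence the gap is at most $8(F_U-1)/(t-1)$. For $t>F$ we use $\mathcal Q_F$, whose gap is at most $32$ by (1.1). □

The matching lower bound needs a test function of higher degree. The decomposition of rectangles below comes from Göös et al. [11] and from [13]. Brown-Cohen and Raghavendra [5] use truncated planted densities against relaxations of random constraint satisfaction problems.

Let $K$ be a sufficiently large integer with $6F_U\le K^{1/40}$, and let $1\le d\le F$ be an integer. Put $\varepsilon=K^{-1/4}$. A *template* $\Gamma$ is a random graph on $[F]\times[K]$, in which any two nodes with different first coordinates are adjacent independently with probability $\varepsilon$.

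Let $a\in[K]^F$ be uniform. For a pair $e=ij$ in $[F]$, let $y_e$ indicate whether $(i,a_i)$ and $(j,a_j)$ are adjacent in $\Gamma$. Put $\chi_e=y_e/\varepsilon-1$ and $\chi_H=\prod_{e\in H}\chi_e$.

Let $\mu_j$ be the probability that a uniformly random matching of $d$ edges on $22d$ points contains $j$ given disjoint edges. In particular, $\mu_0=1$ and $\mu_1\ge1/(242d)$. Define
$$\Lambda(\Gamma,a)=\sum_H\mu_{|H|}\,\chi_H,$$
where $H$ ranges over the matchings on $[F]$ with at most $d$ edges.

**Lemma 4.1.** *For every set $A$ of templates and every $B\subseteq[K]^F$, we have $\mathbb E[\Lambda\mathbf 1_{A\times B}]\ge-2K^{-d}$.*

*Proof.* There are at most $F^{2j}$ matchings with $j$ edges, so $|\Lambda|\le K^d$.

As long as the remaining part of $B$ has density above $K^{-2d}$, we split off a piece as follows. Choose a maximal $J\subseteq[F]$ such that some value of $a_J$ has probability at least $K^{-0.9|J|}$ in the remaining part. Split off the elements that have this value. The piece $B'$ has density at most $K^{-|J|}$ and at least $K^{-0.9|J|-2d}$, so $|J|\le20d$. By maximality, for $I$ disjoint from $J$, each value of $a_I$ has probability at most $K^{-0.9|I|}$ in $B'$.

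The final remainder contributes at least $-K^{-d}$. It therefore suffices to show, for each piece $B'$, that $\mathbb E_{a\in B'}\Lambda<0$ with probability at most $K^{-2d}$ over $\Gamma$.

For $e\subseteq J$, the variable $y_e$ is one fixed bit of $\Gamma$. Condition on these bits. We can then write $\Lambda=\sum_H\beta_H\chi_H$, where $H$ ranges over the matchings with at most $d$ edges, none of them inside $J$.

Given such an $H$, let $H^*$ be a uniformly random matching of $d$ edges on a set of $22d$ points that includes $J$ and the nodes of $H$. Expanding the product shows that
$$\beta_H=\mathbb E_{H^*}\Big[\mathbf 1_{H\subseteq H^*}\prod_{e\in H^*,\ e\subseteq J}(1+\chi_e)\Big].$$
Without the indicator, this expectation is $\beta_\emptyset$. Since $1+\chi_e\ge0$, we get $0\le\beta_H\le\beta_\emptyset$. If $\beta_\emptyset=0$ there is nothing to prove. Otherwise
$$\mathbb E_{a\in B'}\Lambda=\beta_\emptyset\Big(1+\sum_{j=1}^df_j\Big),\qquad f_j=\sum_{|H|=j}\frac{\beta_H}{\beta_\emptyset}\,\mathbb E_{a\in B'}\chi_H .$$

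Here $f_j$ is a polynomial of degree $j$ in the remaining bits of $\Gamma$. Distinct matchings, and distinct values of $a$ on the nodes of a matching, give orthogonal monomials. Each $H$ with $j$ edges has at least $j$ nodes outside $J$. Hence
$$\|f_j\|_2^2\le(F^2\varepsilon^{-1}K^{-0.9})^j.$$
The hypercontractive inequality [16, Chapter 10] states that $\|f\|_\ell\le(\ell/\varepsilon)^{j/2}\|f\|_2$ for $\ell\ge2$ and every polynomial $f$ of degree $j$ in independent bits of mean $\varepsilon\le1/2$. With $\ell=K^{1/5}$ it gives $\|f_j\|_\ell\le K^{-0.075j}$, and so $\|\sum_jf_j\|_\ell\le1/2$. By Markov's inequality, $\sum_jf_j<-1$ has probability at most $2^{-\ell}\le K^{-2d}$. □

**Lemma 4.2.** *With probability at least $1/2$, the template is* good *in the following sense:*

1. *every set of $v\le6F_U$ nodes spans at most $10v$ edges;*
2. *$\mathbb E_a\Lambda\le2$ and $\mathbb E_a[\Lambda\sum_ey_e]\ge F^2/(2000d)$.*

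*Proof.* Property (1) fails with probability at most $\sum_{v\le 6F_U}(FK)^v(v^2\varepsilon)^{10v}\le\sum_{v\ge1}(F/K)^v$.

For (2), let $H$ be a forest on $[F]$ with $j\ge1$ edges. Then $\mathbb E_a\chi_H$ has mean zero and variance at most $(\varepsilon K)^{-j}$. These variables are uncorrelated for different $H$. The identities
$$y_e=\varepsilon(1+\chi_e),\qquad y_e\chi_e=(1-\varepsilon)(1+\chi_e)$$
express $\Lambda y_e$ as a combination of such $\chi_H$ with coefficients in $[0,1]$, plus the constant $\varepsilon+(1-\varepsilon)\mu_1\ge\mu_1$.

Thus $\mathbb E_a\Lambda$ and each $\mathbb E_a[\Lambda y_e]$ have variance at most $\sum_{j\ge1}(F^2/(\varepsilon K))^j\le2K^{-0.7}$. Their means are $1$ and at least $\mu_1\ge K^{-1/40}/242$, respectively. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ the first is at most $2$ and all the others are at least $\mu_1/2$. Summing over $e$ gives (2). □

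**Theorem 4.2.** *There is an absolute constant $\gamma>0$ with the following property. If $F_U\le n^\gamma$ and $t\ge1$, then every relaxation of $\mathcal P^{lu}$ of size at most $n^t$ has gap at least $\gamma F_U/t$.*

*Proof.* Suppose that $\mathcal Q$ has size at most $n^t$ and gap $g<\gamma F_U/t$. Put $K=\lceil n^{1/8}\rceil$ and $d=\lceil16t\rceil$. Since $3\le F_U\le n^\gamma$, a small $\gamma$ forces $n$ to be large. For $\gamma$ small enough we have
$$6F_U\le K^{1/40},\qquad 1\le g\le\frac F{720000\,d}. \tag{4.1}$$
In particular $d\le F$, so Lemmas 4.1 and 4.2 apply.

Fix disjoint sets $V_1,\dots,V_F\subseteq V$ of $k$ nodes each. For each template node $(i,\alpha)$ choose a bijection $\phi_{i\alpha}:[k]\to V_i$. For $\nu\in[k]$, the map $\psi_\nu(i,\alpha)=\phi_{i\alpha}(\nu)$ places a copy of the template in $V$. For $S\subseteq V$, let $v_\nu(S)=|\psi_\nu^{-1}(S)|$.

**Claim 1:** The bijections can be chosen so that every $S$ with $|S|\le F_U$ satisfies
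$$\sum_{\nu:\ v_\nu(S)\ge2}v_\nu(S)\le6|S|.$$

*Proof:* Choose them independently and uniformly. Reveal one at a time the at most $F_UK$ values $\phi_{i\alpha}^{-1}(u)$ with $u\in S\cap V_i$. Each repeats an earlier value with conditional probability at most $2F_UK/k$. So $3|S|$ repetitions occur with probability at most $(2F_U^2K^2/k)^{3|S|}\le n^{-2|S|}$. The sum in the claim is at most twice the number of repetitions. A union bound over $S$ proves the claim.

Let $c^\Gamma$ be the sum of the incidence vectors of the $k$ copies $\psi_\nu(\Gamma)$, with edges counted with multiplicity. If $\Gamma$ is good, Claim 1 gives $c^\Gamma(E(S))\le60|S|$ for every possible cluster $S$. With $U=90gF$, it follows from (1.1) that
$$z_{\mathcal Q}(c^\Gamma)\le60gn\le kU.$$

For $a\in[K]^F$, the $k$ sets $\{\psi_\nu(i,a_i):i\in[F]\}$ are disjoint. Extend them to a balanced partition with characteristic vector $w^a$. Define $M(\Gamma,a)=U-\sum_ey_e$ for good $\Gamma$, and $M(\Gamma,a)=0$ otherwise.

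**Claim 2:** $M$ is a sum of at most $3n^t$ non-negative matrices of rank one.

*Proof:* For good $\Gamma$,
$$kM=\big(kU-\langle c^\Gamma,w^a\rangle\big)+\Big(\langle c^\Gamma,w^a\rangle-k\sum_ey_e\Big).$$
By Lemma 2.1, the first part needs at most $n^t+1$ summands. The second part equals $\sum_f\mathbf 1_{f\in\Gamma}\,b_f(a)$, summed over the at most $(FK)^2\le n$ possible template edges $f$. Here $b_f(a)$ is the number of copies of $f$ that lie inside clusters of $w^a$, less $k$ if both ends of $f$ have the form $(i,a_i)$. In that case all $k$ copies lie inside clusters. So $b_f(a)\ge0$, and the claim follows.

We have $\max M\le U$. Lemmas 2.1 and 4.1 therefore give
$$\mathbb E[\Lambda M]\ge-6n^tK^{-d}U\ge-6n^{-t}U>-U.$$
By (4.1), however, $F^2/(2000d)\ge4U$. So every good $\Gamma$ has $\mathbb E_a[\Lambda M]\le2U-4U$, and Lemma 4.2 gives $\mathbb E[\Lambda M]\le-U$. This is a contradiction. □

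**Corollary 4.1.** *Suppose that $3\le F_U\le n^\gamma$. For $3\le t\le F_U$, the best gap of a relaxation of $\mathcal P^{lu}$ of size at most $n^t$ is $\Theta(F_U/t)$. The smallest size that achieves a given constant gap of at least $32$ is $n^{\Theta(F_U)}$. Both statements hold in particular for $\mathcal P^{k\text{-way}}(n,k)$ with $3\le n/k\le n^\gamma$.*

In this range, then, a constant gap needs essentially as many inequalities as there are possible clusters, up to a constant factor in the exponent.

**Remark:** For $F_U>n^\gamma$ we have not proved a matching trade-off at every size. There, Corollary 3.1 determines the best gap up to polylogarithmic factors only for relaxations of at most quasi-polynomial size.
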